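# OPTIMAL CONTROL IN NONCONVEX DOMAINS: A PRIORI BISECTION MESHES MATCH ADAPTIVE ONES IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational discretization of a control-constrained elliptic optimal control problem on meshes obtained by bisection. Dimension and polynomial degree are arbitrary, the leading coefficients are symmetric and merely measurable, and the bounded domain only has to admit Hardy's inequality. We prove that one mesh with $2N$ bisections, chosen without knowledge of the desired state, is as accurate up to a constant as the best meshes with $N$ bisections chosen separately for each desired state. Accuracy means the sum of the $L^2$-errors of control, state and adjoint state, in the worst case over desired states in $L^2$. The result follows from an approximation theorem for arbitrary bounded linear operators from a Hilbert space into $H^1_0$. Given a two-sided error estimator and an adaptive routine for single right-hand sides, a randomized algorithm computes a data-independent mesh with the convergence order of that routine.

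**Key words.** Linear-quadratic optimal control problems, control constraints, non-convex domains, a priori mesh grading, adaptive finite elements, nonlinear approximation.

**AMS subject classifications.** 49M25, 65N30, 65N50, 41A46

## 1. Introduction.

We consider the optimal control problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2,\qquad U_{\rm ad}:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\text{ a.e.}\}.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain, $y_d\in L^2(\Omega)$, $\nu>0$, and $u_a\le u_b$ are real numbers. The norm and inner product of $L^2(\Omega)$ carry no subscript. The state $y=Su\in H^1_0(\Omega)$ solves

$$Ly:=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_jy)+b\cdot\nabla y+a_0y=u\quad\text{in }\Omega.\tag{1.2}$$

Singularities caused by the domain or the coefficients lower the convergence order on quasi-uniform meshes. One remedy is to grade the mesh a priori, as done by Oganesyan and Rukhovets [25], Babuška, Kellogg and Pitkäranta [7], and Apel, Sändig and Whiteman [4]. Our starting point is the paper of Apel, Rösch and Winkler [3]. For a polygon with a reentrant corner and smooth coefficients, they combine grading with the post-processing of Meyer and Rösch [24] and obtain $L^2$-errors of order $N^{-1}$ with $N$ triangles, under an assumption on the active set. Three-dimensional problems are treated in [5]. Graded bisection meshes are analyzed by Gaspoz and Morin [15], and a method for the Koch snowflake by Gómez, Hewett and Moiola [16]. Each of these analyses needs a description of the singularities, usually through weighted Sobolev spaces.

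The other remedy is adaptivity. Adaptive methods reach the best order that bisection meshes allow for the solution at hand, see Binev, Dahmen and DeVore [9], Stevenson [26], Cascón, Kreuzer, Nochetto and Siebert [11], and, for control problems, Gong and Yan [17]. They need no description of the singularities, but the mesh changes with the data. The meshes of [3], in contrast, depend only on $\Omega$ and $L$.

This raises the question whether good data-independent meshes exist only when the singularities are simple. We show that they always exist, in the following sense. Let $|\mathcal T|$ be the number of bisections that produce the mesh $\mathcal T$, and let $\operatorname{Err}(y_d,\mathcal T)$ be the sum of the $L^2$-errors of control, state and adjoint state in the variational discretization of Hinze [20]. Under the assumptions of Section 2,

$$\min_{|\mathcal T|\le2N}\ \sup_{y_d\in L^2(\Omega)}\frac{\operatorname{Err}(y_d,\mathcal T)}{1+\|y_d\|}\ \le\ c\sup_{y_d\in L^2(\Omega)}\ \min_{|\mathcal T|\le N}\frac{\operatorname{Err}(y_d,\mathcal T)}{1+\|y_d\|}.\tag{1.3}$$

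The estimate holds for every $N$, contains no logarithmic factor, and uses no regularity theory. We also give an algorithm which finds meshes of the corresponding algebraic order. It takes majority votes among adaptive meshes for suitably distributed random right-hand sides.

The closest result known to us is due to Dahlke, Novak and Sickel [12, 13]. For data in the unit ball of a Hilbert space, they show that best $n$-term approximation in Riesz bases has no better order than approximation by linear operators of rank $n$. Those operators are arbitrary and may require a precomputed basis of exact solutions. In (1.3) the data-independent method is the ordinary finite element method.

Our proofs use several known ideas. The localization of the best approximation error follows Veeser [28]. Litvak and Tikhomirov [22, Proposition 7.1] compare linear and nonlinear approximation of a Gaussian vector by keeping the coordinates that are selected with high probability, and we apply this device to meshes. The passage from random data to the worst case by a separation argument is modeled on the factorization theorems of Nikishin and Maurey [23]. The algorithm uses matrix exponential weights as in [1, 6].

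Section 2 lists the assumptions, and Section 3 describes the discretization and states the results. Finite element tools are collected in Section 4, and the results are proved in Section 5. Section 6 gives an application and two examples which mark the limits of the theory.

The generic constant $c$ may depend on $\Omega$, $L$, the initial mesh, the polynomial degree, $\nu$, $u_a$ and $u_b$. It does not depend on $N$, the refined meshes or $y_d$.

## 2. Assumptions and optimality conditions.

Let $\rho(x):=\operatorname{dist}(x,\partial\Omega)$. Our only assumption on the bounded domain is Hardy's inequality

$$\|v/\rho\|^2\le c_H\|\nabla v\|^2\qquad\forall v\in H^1_0(\Omega).\tag{2.1}$$

It holds in all Lipschitz domains and in all simply connected plane domains, see [2]. Functions in $H^1_0(\Omega)$ are extended by zero.

We assume $a_{ij}=a_{ji}\in L^\infty(\Omega)$, $b\in W^{1,\infty}(\Omega)^d$, $a_0\in L^\infty(\Omega)$, and, almost everywhere,

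$$\sum_{i,j}a_{ij}\xi_i\xi_j\ge m_0|\xi|^2\quad\forall\xi\in\mathbb R^d,\qquad a_0-\tfrac12\operatorname{div}b\ge0,$$

with $m_0>0$. The bilinear form $a(\cdot,\cdot)$ of $L$ is then bounded and coercive on $H^1_0(\Omega)$. The solution operators $S,S^*:L^2(\Omega)\to H^1_0(\Omega)$ are defined by $a(Sf,v)=(f,v)=a(v,S^*f)$ for all $v\in H^1_0(\Omega)$.

**LEMMA 2.1.** *There are bounded linear operators $B_1,B_2$ on $L^2(\Omega)$ with $S^*=SB_1$ and $S=S^*B_2$.*

*Proof.* The operator $Gv:=(L-L^*)v=2b\cdot\nabla v+(\operatorname{div}b)v$ is bounded from $H^1_0(\Omega)$ to $L^2(\Omega)$. Take $B_1=I+GS^*$ and $B_2=I-GS$. □

Problem (1.1) has a unique solution $\bar u$. With $\bar y=S\bar u$ and $\bar p=S^*(\bar y-y_d)$, it is characterized by

$$(\bar p+\nu\bar u,u-\bar u)\ge0\qquad\forall u\in U_{\rm ad},\tag{2.2}$$

see [21]. Equivalently, $\bar u=\Pi(-\bar p/\nu)$, where $\Pi$ is the pointwise projection onto $[u_a,u_b]$. The next lemma shows that every right-hand side occurs in the adjoint equation.

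**LEMMA 2.2.** *The map $y_d\mapsto f:=\bar y-y_d$ is a homeomorphism of $L^2(\Omega)$, and $\|y_d\|\le c+\|f\|$.*

*Proof.* Given $f$, put $u=\Pi(-S^*f/\nu)$ and $y_d=Su-f$. Then $u$ satisfies the optimality condition for this $y_d$, and no other desired state leads to $f$. So the map is bijective, its inverse is continuous, and the bound holds.

For two desired states, (2.2) gives $(f_1-f_2,\bar y_1-\bar y_2)=(\bar p_1-\bar p_2,\bar u_1-\bar u_2)\le0$. Inserting $\bar y_i=f_i+y_{d,i}$ yields $\|f_1-f_2\|\le\|y_{d,1}-y_{d,2}\|$. □

## 3. Discretization and main results.

Let $D\supset\Omega$ be an open Lipschitz polytope. If $\Omega$ is such a polytope, one takes $D=\Omega$. We fix a conforming simplicial triangulation $\mathcal T_0$ of $D$ and refine it by newest vertex bisection, under the matching condition of [27]. All descendants of $\mathcal T_0$, including its own elements, form a forest $\mathbb F$ of uniformly shape regular closed simplices. Each bisection halves the volume, and the simplices of generation $\ell$ form a conforming triangulation $\mathcal U_\ell$.

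A *mesh* is a conforming triangulation $\mathcal T\subset\mathbb F$ of $D$. It is determined by the set $J(\mathcal T)\subset\mathbb F$ of simplices that were bisected to obtain it. We write

$$|\mathcal T|:=\#J(\mathcal T)=\#\mathcal T-\#\mathcal T_0.$$

For each $N$, only finitely many meshes satisfy $|\mathcal T|\le N$.

Fix a degree $k\ge1$. A face of a simplex $T$, of any dimension from $0$ to $d$, is called *constrained* if its relative interior meets $\mathbb R^d\setminus\Omega$. Let $\mathcal P(T)$ consist of the polynomials of degree at most $k$ that vanish on all constrained faces of $T$. Such polynomials vanish on $T\setminus\Omega$. Hence

$$V(\mathcal T):=\{v\in C(\bar D):\ v|_T\in\mathcal P(T)\text{ for all }T\in\mathcal T\}$$

is a subspace of $H^1_0(\Omega)$. For $D=\Omega$ it is the usual Lagrange finite element space.

Let $S_{\mathcal T}$ and $S^*_{\mathcal T}$ be the Galerkin solution operators in $V(\mathcal T)$. Replacing $S$ by $S_{\mathcal T}$ in (1.1) gives the variational discretization, whose solution satisfies

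$$\bar y_{\mathcal T}=S_{\mathcal T}\bar u_{\mathcal T},\qquad\bar p_{\mathcal T}=S^*_{\mathcal T}(\bar y_{\mathcal T}-y_d),\qquad\bar u_{\mathcal T}=\Pi(-\bar p_{\mathcal T}/\nu).\tag{3.1}$$

We put

$$\operatorname{Err}(y_d,\mathcal T):=\|\bar u-\bar u_{\mathcal T}\|+\|\bar y-\bar y_{\mathcal T}\|+\|\bar p-\bar p_{\mathcal T}\|.$$

The best approximation error of $v\in H^1_0(\Omega)$ is

$$E(v,\mathcal T):=\min_{w\in V(\mathcal T)}\|\nabla(v-w)\|.$$

For a real Banach space $X$ and a bounded linear operator $A:X\to H^1_0(\Omega)$, we compare

$$\omega(A,\mathcal T):=\sup_{\|f\|_X\le1}E(Af,\mathcal T)\qquad\text{and}\qquad\sigma_N(A):=\sup_{\|f\|_X\le1}\ \min_{|\mathcal T|\le N}E(Af,\mathcal T).$$

The first number is the worst-case error of a fixed mesh. The second is the worst-case error of an ideal adaptive method, which knows $Af$ exactly.

The space $X$ has *type 2* with constant $\tau$ if

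$$\mathbb E\Big\|\sum_j\xi_jf_j\Big\|_X^2\le\tau^2\sum_j\|f_j\|_X^2\tag{3.2}$$

for all finite families $(f_j)$ in $X$, where the $\xi_j$ are independent standard Gaussian variables. Hilbert spaces have this property with $\tau=1$. The spaces $L^r$ have it for $2\le r<\infty$.

**THEOREM 3.1.** *Assume (2.1). Let $X$ have type 2 with constant $\tau$, and let $A:X\to H^1_0(\Omega)$ be bounded and linear. For every $N\ge0$ and $\delta\in(0,1]$ there is a mesh $\mathcal T$ with*

$$|\mathcal T|\le(1+\delta)N\qquad\text{and}\qquad\omega(A,\mathcal T)\le C\tau\delta^{-2}\sigma_N(A).\tag{3.3}$$

*The constant $C$ depends only on $d$, $k$, $c_H$ and the shape regularity of $\mathbb F$.*

In particular, $C$ does not depend on $A$. From now on, $S$ and $S^*$ are regarded as operators on $X=L^2(\Omega)$. The solution of (1.1) is a nonlinear function of $y_d$, but the comparison carries over.

**THEOREM 3.2.** *Let the assumptions of Section 2 hold. For every $N\ge0$ there is a mesh $\mathcal T^*$ with $|\mathcal T^*|\le2N$, independent of $y_d$, $\nu$, $u_a$ and $u_b$, such that*

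$$\operatorname{Err}(y_d,\mathcal T^*)\le c\,\sigma_N(S)^2\,(1+\|y_d\|)\qquad\forall y_d\in L^2(\Omega).\tag{3.4}$$

*Conversely,*

$$\sigma_N(S)^2\le c\sup_{y_d\in L^2(\Omega)}\ \min_{|\mathcal T|\le N}\frac{\operatorname{Err}(y_d,\mathcal T)}{1+\|y_d\|}.\tag{3.5}$$

Together these estimates give (1.3). The proof of (3.5) uses only the errors of state and adjoint state and the second equation in (3.1). Thus (3.5) also holds for other discretizations of the control, including that of [3]. We claim no lower bound for the control error alone.

Adaptivity may achieve a higher order for particular desired states. These form a meagre set.

**COROLLARY 3.3.** *Let the assumptions of Section 2 hold, and let $s>0$. The following statements are equivalent.*

1. *The set of all $y_d$ with $\min_{|\mathcal T|\le N}\operatorname{Err}(y_d,\mathcal T)=O(N^{-2s})$ is non-meagre in $L^2(\Omega)$.*
2. *For each $f\in L^2(\Omega)$ we have $\min_{|\mathcal T|\le N}E(Sf,\mathcal T)=O(N^{-s})$.*
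3. *We have $\sigma_N(S)=O(N^{-s})$.*
4. *There are meshes $\mathcal T^*_N$ with $|\mathcal T^*_N|\le N$, independent of $y_d$, $\nu$, $u_a$ and $u_b$, such that $\operatorname{Err}(y_d,\mathcal T^*_N)\le cN^{-2s}(1+\|y_d\|)$ for all $y_d$ and all $N\ge1$.*

Second order convergence corresponds to $s=1/d$. It already follows from a weak, unweighted regularity property.

**COROLLARY 3.4.** *Let in addition $D=\Omega$ and $r>2d/(d+2)$. If $Sf\in W^{2,r}(T)$ for all $f\in L^2(\Omega)$ and $T\in\mathcal T_0$, then the statements of Corollary 3.3 hold with $s=1/d$.*

We turn to the computation of such meshes. Let $\varepsilon\in(0,1/2]$, and let $\mathcal U$ be the coarsest mesh $\mathcal U_\ell$ whose elements have diameter at most $\varepsilon$. Let $X_\varepsilon\subset L^2(\Omega)$ be the space of piecewise constants on $\mathcal U$, and let $m\le c\varepsilon^{-d}$ be its dimension. We need two ingredients.

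**(E)** For each mesh $\mathcal T$ refining $\mathcal U$, a symmetric operator $M_{\mathcal T}$ on $X_\varepsilon$ is available with

$$E(Sf,\mathcal T)^2\le(M_{\mathcal T}f,f)\le\kappa\,E(Sf,\mathcal T)^2\qquad\forall f\in X_\varepsilon.$$

**(A)** For $f\in X_\varepsilon$ and $t>0$, a routine $\mathrm{ADAPT}(f,t)$, Borel measurable in $f$, returns a mesh $\mathcal T$ with

$$E(Sf,\mathcal T)^2\le t\|f\|^2,\qquad|\mathcal T|\le c_A\,t^{-1/(2s)}.$$

The *overlay* of several meshes is obtained by bisecting each simplex that is bisected in at least one of them. Their *majority mesh* is obtained by bisecting each simplex that is bisected in more than half of them. Both are conforming, as we show in Section 4.

Fix a failure probability $\alpha\in(0,1/2]$, a number $W_0\ge\max\{1,\kappa\|S\|^2_{L^2\to H^1_0}\}$ and a parameter $\Lambda\ge1$. Put

$$n:=\lceil\log_2(W_0/\varepsilon^2)\rceil,\qquad K:=\lceil\Lambda\ln(mn/\alpha)\rceil.$$

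**Algorithm.** Start with $\mathcal T=\mathcal U$ and $W=W_0$, and carry out the following stage $n$ times.

1. For $j=1,\dots,K$, draw three independent centered Gaussian vectors $f_1,f_2,f_3\in X_\varepsilon$ with covariance
$$\Sigma_j:=\exp\Big(\frac1{\kappa W}\sum_{i=1}^{j-1}M_{\mathcal T_i}\Big),$$
and let $\mathcal T_j$ be the overlay of $\mathcal T$ and the three meshes $\mathrm{ADAPT}(f_l,W/\Lambda)$, $l=1,2,3$.
2. Replace $\mathcal T$ by the majority mesh of $\mathcal T_1,\dots,\mathcal T_K$, and replace $W$ by $W/2$.

The covariance $\Sigma_j$ emphasizes the right-hand sides that the earlier meshes of the stage resolve badly.

**THEOREM 3.5.** *Let the assumptions of Section 2, (E) and (A) hold with $0<s\le1/d$. Let $\Lambda\ge20\kappa^2\gamma^4$, where $\gamma$ is the constant of Lemma 4.3. The algorithm calls $\mathrm{ADAPT}$ at most $c\ln(1/\varepsilon)\ln(1/(\alpha\varepsilon))$ times and returns a mesh with $|\mathcal T|\le c\varepsilon^{-1/s}$. With probability at least $1-\alpha$, this mesh satisfies*

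$$\omega(S,\mathcal T)\le c\varepsilon,\qquad\operatorname{Err}(y_d,\mathcal T)\le c\varepsilon^2(1+\|y_d\|)\quad\forall y_d\in L^2(\Omega).\tag{3.6}$$

*Here $c$ may depend on $s,\kappa,c_A,W_0,\Lambda$, but not on $\varepsilon$ or $\alpha$.*

**REMARK 3.6.** Both ingredients are standard if $D=\Omega$, $b=0$, $a_0=0$, and the $a_{ij}$ are piecewise constant on $\mathcal T_0$. For (E), take a multiple of the squared residual error estimator [29]. It is a quadratic form in $f$, and no oscillation term occurs for $f\in X_\varepsilon$. For (A), take the adaptive loop of [11] and stop it at the prescribed tolerance. Data oscillation is at most $cN^{-1/d}\|f\|$ on uniform meshes, so the optimality theorem of [11] gives (A) for every $s\le1/d$ with $\sigma_N(S)=O(N^{-s})$. The algorithm then needs neither $s$ nor any singular exponent.

## 4. Tools from finite element theory.

The first lemma is known for overlays [11] and, in two dimensions, for both operations [14]. We include a proof for all dimensions.

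**LEMMA 4.1.** *For any two meshes $\mathcal T$ and $\mathcal T'$, the sets $J(\mathcal T)\cup J(\mathcal T')$ and $J(\mathcal T)\cap J(\mathcal T')$ define meshes.*

*Proof.* Both sets contain the ancestors of their members. They therefore define partitions of $D$, and each element of these partitions belongs to $\mathcal T$ or to $\mathcal T'$. Let $T\in\mathcal T$ and $T'\in\mathcal T'$ be intersecting elements of one of the two partitions. We have to show that $T\cap T'$ is a face of both.

For the union, $T'$ lies in some $\hat T\in\mathcal T$, and $T\cap\hat T$ is a face of $\hat T$. A face of $\hat T$ meets the simplex $T'\subset\hat T$ in a face of $T'$. So $T\cap T'$ is a face of $T'$, and by symmetry also of $T$.

For the intersection, $T'$ is a union of elements of $\mathcal T$, so the convex set $T\cap T'$ is a union of faces of $T$. One of these faces contains a relative interior point of $T\cap T'$, and hence all of $T\cap T'$. So $T\cap T'$ is a face of $T$, and by symmetry also of $T'$. □

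**COROLLARY 4.2.** *Let $\mathcal T$ be a random mesh with finitely many values, and let $0<\theta<1$. There is a mesh $\mathcal T^\theta$ with*

$$J(\mathcal T^\theta)=\{T\in\mathbb F:\ \mathbb P(T\in J(\mathcal T))>\theta\},\qquad|\mathcal T^\theta|\le\theta^{-1}\,\mathbb E|\mathcal T|.$$

*Proof.* For each collection of values of $\mathcal T$ with total probability greater than $\theta$, intersect the corresponding sets $J$. The set in the statement is the union of these finitely many intersections, so Lemma 4.1 applies. The bound follows from $\mathbb E|\mathcal T|=\sum_T\mathbb P(T\in J(\mathcal T))$. □

Next we express the error through contributions of the bisections that have not been performed.

**LEMMA 4.3.** *The spaces $V(\mathcal T)$ increase under refinement. There are continuous nonnegative quadratic forms $q_T$, $T\in\mathbb F$, on $H^1_0(\Omega)$ such that*

$$R_{\mathcal T}(v):=\sum_{T\in\mathbb F\setminus J(\mathcal T)}q_T(v)$$

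*satisfies*

$$\gamma^{-1}R_{\mathcal T}(v)\le E(v,\mathcal T)^2\le\gamma R_{\mathcal T}(v)\tag{4.1}$$

*for all meshes $\mathcal T$ and all $v\in H^1_0(\Omega)$. The constant $\gamma\ge1$ depends only on $d$, $k$, $c_H$ and the shape regularity.*

*Proof.* Let $T'$ be a child of $T$ and $F'$ a constrained face of $T'$. Choose $x\notin\Omega$ in the relative interior of $F'$. The face of $T$ that has $x$ in its relative interior is constrained and contains $F'$. Therefore $\mathcal P(T)\subset\mathcal P(T')$, and the spaces are nested.

Define

$$e_T(v):=\min_{\varphi\in\mathcal P(T)}\int_{T\cap\Omega}\big(|\nabla(v-\varphi)|^2+\rho^{-2}|v-\varphi|^2\big)\,dx.$$

By (2.1), the integral is finite for $\varphi=0$. The polynomials for which it is finite form a subspace that does not depend on $v$. Thus $e_T(v)$ is a squared Hilbert space distance to a fixed finite-dimensional subspace, and $e_T$ is a continuous quadratic form. Applying (2.1) to $v-w$ with $w\in V(\mathcal T)$ gives

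$$\sum_{T\in\mathcal T}e_T(v)\le(1+c_H)E(v,\mathcal T)^2.\tag{4.2}$$

For the converse we adapt the argument of [28]. Let $h_T:=\operatorname{diam}T$. There are $\varphi_T\in\mathcal P(T)$ with

$$h_T^{-2}\|v-\varphi_T\|^2_{L^2(T)}+\|\nabla(v-\varphi_T)\|^2_{L^2(T)}\le Ce_T(v).\tag{4.3}$$

If $T\subset\Omega$, add a constant to the minimizer and use the Poincaré inequality. Otherwise the minimizer itself satisfies (4.3), because $\rho\le h_T$ on $T\cap\Omega$ and $v-\varphi_T$ vanishes on $T\setminus\Omega$.

For each Lagrange node $z$ of $\mathcal T$, choose an element $T_z\ni z$. If $z$ lies on a constrained face of some element, choose such an element, so that $\varphi_{T_z}(z)=0$. The nodal values $w(z):=\varphi_{T_z}(z)$ then define a function $w\in V(\mathcal T)$.

If $T$ and $T'$ share a $(d-1)$-face $F\ni z$, an inverse inequality, the trace inequality and (4.3) give

$$|\varphi_T(z)-\varphi_{T'}(z)|^2\le Ch_T^{1-d}\|\varphi_T-\varphi_{T'}\|^2_{L^2(F)}\le Ch_T^{2-d}\big(e_T(v)+e_{T'}(v)\big).$$

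Since $D$ is Lipschitz, any two elements containing $z$ are joined by a chain of such pairs. These elements are bounded in number and have comparable diameters. Consequently,

$$\|\nabla(w-\varphi_T)\|^2_{L^2(T)}\le Ch_T^{d-2}\sum_{z\in T}|w(z)-\varphi_T(z)|^2\le C\sum_{T'\in\mathcal T,\ T'\cap T\ne\emptyset}e_{T'}(v).$$

Together with (4.3), summation over $T$ yields

$$E(v,\mathcal T)^2\le C\sum_{T\in\mathcal T}e_T(v).\tag{4.4}$$

Finally, set $q_T:=e_T-e_{T'}-e_{T''}$, where $T'$ and $T''$ are the children of $T$. This form is nonnegative because the local spaces are nested. The nodal interpolant of a function in $C_0^\infty(\Omega)$ belongs to $V(\mathcal U_\ell)$ for large $\ell$. By density and (4.2), $\sum_{T\in\mathcal U_\ell}e_T(v)\to0$ as $\ell\to\infty$. Telescoping gives $R_{\mathcal T}(v)=\sum_{T\in\mathcal T}e_T(v)$, so (4.1) follows from (4.2) and (4.4). □

In the situation of Corollary 4.2, a simplex outside $J(\mathcal T^\theta)$ lies outside $J(\mathcal T)$ with probability at least $1-\theta$. Hence, for every fixed $v$,

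$$R_{\mathcal T^\theta}(v)\le(1-\theta)^{-1}\,\mathbb E\,R_{\mathcal T}(v).\tag{4.5}$$

The last lemma of this section connects $\operatorname{Err}$ with $E$. Its first part is the usual argument for the variational discretization [20].

**LEMMA 4.4.** *For every mesh and every $y_d\in L^2(\Omega)$ we have, with $f=\bar y-y_d$,*

$$\operatorname{Err}(y_d,\mathcal T)\le c\,\omega(S,\mathcal T)^2(1+\|y_d\|),\tag{4.6}$$

$$E(S^*f,\mathcal T)^2\le c\,\|f\|\operatorname{Err}(y_d,\mathcal T).\tag{4.7}$$

*Proof.* By coercivity, $S_{\mathcal T}$ and $S^*_{\mathcal T}$ are uniformly bounded on $L^2(\Omega)$. Céa's lemma, the Aubin–Nitsche argument and Lemma 2.1 give

$$\|S-S_{\mathcal T}\|_{L^2\to L^2}=\|S^*-S^*_{\mathcal T}\|_{L^2\to L^2}\le c\,\omega(S,\mathcal T)\,\omega(S^*,\mathcal T)\le c\,\omega(S,\mathcal T)^2.\tag{4.8}$$

Put $\tilde p:=S^*_{\mathcal T}(S_{\mathcal T}\bar u-y_d)$. Adding (2.2) and its discrete counterpart, we obtain

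$$\nu\|\bar u-\bar u_{\mathcal T}\|^2\le(\bar p-\bar p_{\mathcal T},\bar u_{\mathcal T}-\bar u)=(\bar p-\tilde p,\bar u_{\mathcal T}-\bar u)-\|S_{\mathcal T}(\bar u-\bar u_{\mathcal T})\|^2.$$

So $\nu\|\bar u-\bar u_{\mathcal T}\|\le\|\bar p-\tilde p\|\le c\,\omega(S,\mathcal T)^2(1+\|y_d\|)$ by (4.8). The identities

$$\bar y-\bar y_{\mathcal T}=(S-S_{\mathcal T})\bar u+S_{\mathcal T}(\bar u-\bar u_{\mathcal T}),\qquad\bar p-\bar p_{\mathcal T}=(S^*-S^*_{\mathcal T})f+S^*_{\mathcal T}(\bar y-\bar y_{\mathcal T})$$

complete the proof of (4.6).

The second identity also shows that $e:=(S^*-S^*_{\mathcal T})f$ satisfies $\|e\|\le c\operatorname{Err}(y_d,\mathcal T)$. Since $a(w,e)=0$ for all $w\in V(\mathcal T)$, Lemma 2.1 gives

$$m_0E(S^*f,\mathcal T)^2\le a(e,e)=a(S^*f,e)=(B_1f,e)\le c\|f\|\,\|e\|.$$

This proves (4.7). □

## 5. Optimality of a priori meshes.

An adaptive method may omit a bisection precisely when its contribution happens to be small. For Gaussian data, the following lemma limits what can be gained in this way.

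**LEMMA 5.1.** *Let $f$ be a centered Gaussian vector in a finite-dimensional space, $q$ a nonnegative quadratic form on that space, and $Z$ any event. Then*

$$\mathbb P(Z)^3\ \mathbb E\,q(f)\le2\,\mathbb E\big[q(f)\mathbf 1_Z\big].$$

*Proof.* The form $q$ is a sum of squares of linear functionals. It therefore suffices to treat $q(f)=\xi^2$ with $\xi$ standard Gaussian. We have $\mathbb P(|\xi|\le t)\le t\sqrt{2/\pi}$, and hence

$$\mathbb E[\xi^2\mathbf 1_Z]\ge\int_0^\infty2t\,\big(\mathbb P(Z)-t\sqrt{2/\pi}\big)_+\,dt=\frac\pi6\,\mathbb P(Z)^3\ge\frac12\,\mathbb P(Z)^3.\qquad\square$$

*Proof of Theorem 3.1.* Put $\theta:=(1+\delta)^{-1/2}$, so that $1-\theta\ge\delta/4$, and

$$\beta:=2(1-\theta)^{-3}\gamma\,\tau^2\sigma_N(A)^2.$$

Let $\mathbb M$ be the finite set of meshes with $|\mathcal T|\le N/\theta$. Enumerate the meshes with $|\mathcal T|\le N$, and let $\mathcal T(f)$ be the first one that minimizes $E(Af,\mathcal T)$. This choice is Borel measurable in $f$, and (4.1) gives

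$$R_{\mathcal T(f)}(Af)\le\gamma\,\sigma_N(A)^2\|f\|_X^2.\tag{5.1}$$

*Step 1: one mesh for a finite family.* We claim that for each finite family $(f_j)$ with $\sum_j\|f_j\|_X^2\le1$ there is $\mathcal T'\in\mathbb M$ with

$$\sum_jR_{\mathcal T'}(Af_j)\le\beta.\tag{5.2}$$

Let $f=\sum_j\xi_jf_j$ with independent standard Gaussian $\xi_j$. Apply Corollary 4.2 to the random mesh $\mathcal T(f)$, and call the result $\mathcal T'$. It belongs to $\mathbb M$.

If $T\notin J(\mathcal T')$, the event $Z_T:=\{T\notin J(\mathcal T(f))\}$ has probability at least $1-\theta$. Lemma 5.1 gives

$$\sum_jq_T(Af_j)=\mathbb E\,q_T(Af)\le2(1-\theta)^{-3}\,\mathbb E\big[q_T(Af)\mathbf 1_{Z_T}\big].$$

We sum over $T\notin J(\mathcal T')$ and extend the sum on the right to all of $\mathbb F$. This yields

$$\sum_jR_{\mathcal T'}(Af_j)\le2(1-\theta)^{-3}\,\mathbb E\,R_{\mathcal T(f)}(Af).$$

Now (5.1) and (3.2) imply (5.2).

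*Step 2: one random mesh for all data.* Let $\mathcal C\subset\mathbb R^{\mathbb M}$ be the set of all vectors

$$\Big(\sum_jR_{\mathcal T}(Af_j)\Big)_{\mathcal T\in\mathbb M},$$

where $(f_j)$ runs through the families of Step 1. This set is convex: multiply two families by $\sqrt t$ and $\sqrt{1-t}$ and concatenate them. By (5.2), $\mathcal C$ does not meet the open convex set $\mathcal O:=(\beta,\infty)^{\mathbb M}$.

Hence there is a nonzero $\mu\in\mathbb R^{\mathbb M}$ with $\mu\cdot x\le\mu\cdot z$ for all $x\in\mathcal C$ and $z\in\mathcal O$. Since $\mu\cdot z$ is bounded below on $\mathcal O$, all components of $\mu$ are nonnegative. We normalize their sum to one and let $z$ tend to $(\beta,\dots,\beta)$. For families with a single member we obtain, by homogeneity,

$$\sum_{\mathcal T\in\mathbb M}\mu_{\mathcal T}R_{\mathcal T}(Af)\le\beta\|f\|_X^2\qquad\forall f\in X.\tag{5.3}$$

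*Step 3: one mesh for all data.* Apply Corollary 4.2 to a random mesh with distribution $\mu$, and call the result $\mathcal T^*$. Then $|\mathcal T^*|\le N/\theta^2=(1+\delta)N$. By (4.1), (4.5) and (5.3),

$$E(Af,\mathcal T^*)^2\le\frac{\gamma\beta}{1-\theta}\|f\|_X^2\le2\gamma^2\tau^2\Big(\frac4\delta\Big)^4\sigma_N(A)^2\|f\|_X^2.$$

This is (3.3) with $C=23\gamma$. □

*Proof of Theorem 3.2.* Theorem 3.1 with $A=S$ and $\delta=1$, followed by (4.6), gives (3.4).

Now let $\|f\|\le1$. By Lemma 2.2, $f=\bar y-y_d$ for a desired state with $\|y_d\|\le c$. Take the minimum over $|\mathcal T|\le N$ in (4.7) and then the supremum over $f$. This bounds $\sigma_N(S^*)^2$ by the right-hand side of (3.5). Finally, $\sigma_N(S)\le c\,\sigma_N(S^*)$ by Lemma 2.1. □

*Proof of Corollary 3.3.* Statement 3 clearly implies statement 2. It also implies statement 4, by Theorem 3.2 with $\lfloor N/2\rfloor$ in place of $N$. Statement 4 implies statement 1 by Baire's theorem. It remains to derive statement 3 from each of the first two.

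Consider the closed sets

$$Y_j:=\Big\{f\in L^2(\Omega):\ \min_{|\mathcal T|\le N}E(S^*f,\mathcal T)\le jN^{-s}\ \text{ for all }N\ge1\Big\},\qquad j\in\mathbb N.$$

Under statement 1 their union is non-meagre, by (4.7) and Lemma 2.2. Under statement 2 it is the whole space, by Lemma 2.1. In both cases some $Y_j$ contains a closed ball, with center $f_0$ and radius $t>0$, say.

For $\|g\|\le t$, write $g=(f_0+g)-f_0$ and overlay the optimal meshes of the two terms. This gives $\sigma_{2N}(S^*)\le2jt^{-1}N^{-s}$. Statement 3 follows from Lemma 2.1 and the monotonicity of $\sigma_N$. □

*Proof of Corollary 3.4.* We verify statement 2 by the thresholding argument of Birman and Solomyak [10]. We may assume $r\le2$. Let $v=Sf$; constants in this proof may depend on $v$. Put $\lambda:=1/d+1/2-1/r>0$. The Sobolev–Poincaré inequality gives

$$\min_{\varphi\text{ affine}}\|\nabla(v-\varphi)\|_{L^2(T)}\le c\,\eta_T,\qquad\eta_T:=(\operatorname{meas}T)^\lambda\|\nabla^2v\|_{L^r(T)}.$$

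Bisect as long as $\eta_T>t$. In generation $\ell$, at most $c\min\{2^\ell,\,t^{-r}2^{-\ell\lambda r}\}$ simplices are bisected. For $t=N^{-1/d-1/2}$, these numbers add up to at most $cN$. The squared local errors on the final partition therefore add up to at most $cNt^2=cN^{-2/d}$.

By the completion theorem [9, 27], this partition has a conforming refinement with $|\mathcal T|\le cN$. For $D=\Omega$, the number $E(v,\mathcal T)^2$ is bounded by a multiple of the sum of the squared local best errors of the gradient [28, Corollary 3.1]. Hence $E(v,\mathcal T)\le cN^{-1/d}$. □

For the algorithm we need one more auxiliary result. The number three in it comes from the exponent in Lemma 5.1.

**LEMMA 5.2.** *Assume (E) and (A). Let $f_1,f_2,f_3$ be independent centered Gaussian vectors in $X_\varepsilon$ with covariance $\Sigma$. Let $\mathcal T'$ be the overlay of a fixed refinement of $\mathcal U$ and the meshes $\mathrm{ADAPT}(f_l,t)$, $l=1,2,3$. Then*

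$$\mathbb E\operatorname{tr}(\Sigma M_{\mathcal T'})\le2\kappa\gamma^2\,t\operatorname{tr}\Sigma.$$

*Proof.* Let $g$ be a fourth independent sample, and let $Z_T$ be the event $T\notin J(\mathrm{ADAPT}(g,t))$. By independence, $\mathbb P(T\notin J(\mathcal T'))\le\mathbb P(Z_T)^3$. Using (E), (4.1), Lemma 5.1 and (A), we find

$$\begin{aligned}\mathbb E\operatorname{tr}(\Sigma M_{\mathcal T'})=\mathbb E\,(M_{\mathcal T'}g,g)&\le\kappa\gamma\sum_{T\in\mathbb F}\mathbb P(Z_T)^3\ \mathbb E\,q_T(Sg)\\&\le2\kappa\gamma\,\mathbb E\,R_{\mathrm{ADAPT}(g,t)}(Sg)\le2\kappa\gamma^2t\,\mathbb E\|g\|^2.\end{aligned}$$

Since $\mathbb E\|g\|^2=\operatorname{tr}\Sigma$, the proof is complete. □

*Proof of Theorem 3.5.* The algorithm makes $3nK$ calls, which gives the first assertion.

In one stage, each set $J(\mathcal T_j)\setminus J(\mathcal T)$ has at most $3c_A(\Lambda/W)^{1/(2s)}$ members. The majority mesh refines $\mathcal T$ and adds at most twice that number of bisections. The values of $W$ used in the stages form a geometric sequence and exceed $\varepsilon^2$. So the final mesh satisfies

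$$|\mathcal T|\le c\varepsilon^{-d}+c\varepsilon^{-1/s}\le c\varepsilon^{-1/s}.$$

Next, consider a stage that starts with $M_{\mathcal T}\le WI$, in the sense of quadratic forms. We show that its output $\mathcal T^+$ satisfies $M_{\mathcal T^+}\le\frac12WI$ with conditional probability at least $1-\alpha/n$.

Since $\mathcal T_j$ refines $\mathcal T$, assumption (E) shows that $H_j:=M_{\mathcal T_j}/(\kappa W)$ satisfies $0\le H_j\le I$. Thus $\exp H_j\le I+2H_j$. The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric matrices [8] gives

$$\operatorname{tr}\Sigma_{j+1}\le\operatorname{tr}\Sigma_j+2\operatorname{tr}(\Sigma_jH_j).$$

We apply Lemma 5.2 with $t=W/\Lambda$, conditionally on the earlier draws, and use $\Sigma_1=I$. This yields

$$\mathbb E\operatorname{tr}\Sigma_{K+1}\le m\,(1+4\gamma^2/\Lambda)^K\le m\exp(4\gamma^2K/\Lambda).$$

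By Markov's inequality, with probability at least $1-\alpha/n$ the largest eigenvalue of $\sum_{j=1}^KH_j$ is at most

$$\ln(mn/\alpha)+4\gamma^2K/\Lambda\le5\gamma^2K/\Lambda.$$

Suppose that this event occurs. We use (4.5) with $\theta=1/2$ and the uniform distribution on $\mathcal T_1,\dots,\mathcal T_K$. Together with (E) and (4.1), it gives for all $f\in X_\varepsilon$

$$(M_{\mathcal T^+}f,f)\le\frac{2\kappa\gamma}K\sum_{j=1}^KR_{\mathcal T_j}(Sf)\le\frac{2\kappa\gamma^2}K\sum_{j=1}^K(M_{\mathcal T_j}f,f)\le\frac{10\kappa^2\gamma^4}\Lambda\,W\|f\|^2\le\frac W2\|f\|^2.$$

Initially $M_{\mathcal U}\le W_0I$. So with probability at least $1-\alpha$, all stages succeed and the final mesh satisfies $M_{\mathcal T}\le\varepsilon^2I$.

It remains to pass from $X_\varepsilon$ to $L^2(\Omega)$. Let $Q_\varepsilon$ be the orthogonal projection onto $X_\varepsilon$. The Poincaré inequality on the elements of $\mathcal U$ gives

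$$(f-Q_\varepsilon f,v)=(f,v-Q_\varepsilon v)\le c\varepsilon\|f\|\,\|\nabla v\|\qquad\forall v\in H^1_0(\Omega).$$

Hence $E(Sf,\mathcal T)\le E(SQ_\varepsilon f,\mathcal T)+\|\nabla S(f-Q_\varepsilon f)\|\le c\varepsilon\|f\|$. With (4.6), this proves (3.6). □

The proof shows that success can be checked afterwards: (3.6) holds whenever the largest eigenvalue of the final $M_{\mathcal T}$ is at most $\varepsilon^2$.

## 6. Examples.

**EXAMPLE 6.1 (second order without singular exponents).** Let $\Omega=D$ be a Lipschitz polygon. Corollary 3.4 then requires only $Sf\in W^{2,r}(\Omega)$ for some $r>1$. In the setting of [3], this is the content of Remark 2.3 there. That remark alone therefore implies the existence of a priori meshes on which the variational discretization has error $O(N^{-1})$.

The same conclusion holds for rougher operators. Let $Ly=-\operatorname{div}(\chi\nabla y)$ with $\chi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\chi\ge m_0$. Such a coefficient may be discontinuous on a dense set. By [19], there is $t>2$ such that $y=Sf$ satisfies $\nabla y\in L^t(\Omega)^2$ for all $f\in L^2(\Omega)$. Testing the equation with $\varphi/\chi$, $\varphi\in C_0^\infty(\Omega)$, gives

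$$-\Delta y=\chi^{-1}(f+\nabla\chi\cdot\nabla y)\in L^r(\Omega)$$

for some $r\in(1,4/3)$. For these exponents, the Dirichlet Laplacian on a Lipschitz polygon is $W^{2,r}$-regular [18]. So there are data-independent meshes with $\operatorname{Err}(y_d,\mathcal T^*_N)\le cN^{-1}(1+\|y_d\|)$.

**EXAMPLE 6.2 (Theorem 3.1 fails for $L^r$-data with $1<r<2$).** This effect is known for general linear methods, compare [13]. Let $\Omega=D=(0,1)^2$, $L=-\Delta$ and $k=1$, and let $A$ be the solution operator on $X=L^r(\Omega)$. It is bounded into $W^{2,r}(\Omega)$, so the proof of Corollary 3.4 gives $\sigma_N(A)\le cN^{-1/2}$.

On the other hand, each mesh with $|\mathcal T|\le N$ has an element containing a disc of radius $h\ge N^{-1/2}/c$. Let $v$ be a fixed smooth bump function scaled to this disc. Then $\nabla v$ is orthogonal to all discrete gradients, and $\|\Delta v\|_{L^r(\Omega)}\le ch^{2/r-2}\|\nabla v\|$. Hence $\omega(A,\mathcal T)\ge N^{-(1-1/r)}/c$, and $1-1/r<1/2$.

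**EXAMPLE 6.3 (arbitrary anisotropic meshes behave differently).** For simplicity we omit the boundary condition. Theorem 3.1 remains true for operators into $H^1(D)$: one drops the constraints and the weighted term in $e_T$, and (4.4) is then [28, Theorem 3.2].

Let $D=(0,1)^3$, $k=1$, $X=\mathbb R^2$, and

$$(Af)(x):=x_3(f_1x_1+f_2x_2).$$

For a unit vector $f$, this function depends on only two orthogonal coordinates. Interpolate it on a uniform triangular grid of width $h$ in these coordinates. The gradient error is $O(h)$. The interpolant is affine on each of $O(h^{-2})$ prisms, whose intersections with $D$ can be triangulated conformingly by barycentric subdivision. Thus $N$ tetrahedra adapted to $f$ give the error $O(N^{-1/2})$.

Now fix any triangulation with $N$ tetrahedra, and let $x_T$ be the centroid of $T$. The squared best errors for $x_1x_3$ and $x_2x_3$ add up to at least

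$$\sum_T\int_T|x-x_T|^2\,dx\ge\frac1c\sum_T(\operatorname{meas}T)^{5/3}\ge\frac1c\,N^{-2/3}.$$

So no fixed triangulation achieves a better order than $N^{-1/3}$. Theorem 3.1 therefore does not extend to the class of all tetrahedral meshes, in which the elements can be rotated to follow the data.
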